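# MULTIPLE CHANGE-POINT ESTIMATION WITH AN ARBITRARY CONVEX PENALTY: THE SHARP TRADE-OFF BETWEEN MEANS AND LOCATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-square segmentation recovers both the means and the change-points of a noisy piecewise constant signal at nearly optimal rates. We ask whether some convex relaxation can do the same. We prove that none can, and we determine the loss up to universal constants. Consider signals of length $n$ with segments of length at least $L=n/N$ and jumps of size at least $\Delta$. Among all convex penalties whose jumps fall within Hausdorff distance $r$ of the true change-points, the best mean squared error has order
$$\sigma^2\log n\cdot\max\Big\{\frac{N^2\sigma^2\log n}{\Delta^2r^2},\ \frac{N}{\sqrt{Lr}}\Big\}.$$
This holds in an explicit range of $r$ which, for bounded $N$, runs from the order of the least-square localization error to a fraction of $n$. The total variation, with any weights, can miss this rate by a power of $n$. We construct a penalty which attains it for every pattern of jumps, including staircases.

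*Key words and phrases.* Change-point estimation, convex relaxation, total variation, lower bounds.

## 1. Introduction

A segmentation method is expected to estimate a piecewise constant signal and to say where it changes. We study both tasks in the model
$$Y_i=u_i^\star+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where the $\varepsilon_i$ are independent $\mathcal N(0,\sigma^2)$ variables. We assume that $u^\star$ belongs to the class $\mathcal U(L,\Delta)$ of vectors whose constant segments have length at least $L$ and whose jumps have absolute value at least $\Delta$. Throughout, $L$ is an integer and
$$N=n/L,\qquad r_0=\sigma^2\log n/\Delta^2 .$$

The least-square method LS, which penalizes the number of jumps, succeeds at both tasks. Its mean squared error is $O(\sigma^2N\log n/n)$ (Lebarbier, 2005; Fan and Guan, 2018). It locates the change-points within $O(r_0)$ when $L$ is somewhat larger than $r_0$ (Wang et al., 2020; Verzelen et al., 2023).

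Harchaoui and Lévy-Leduc (2010) replaced the number of jumps by the total variation, and called the resulting convex method LS-TV. They obtained almost optimal rates for the means and for the locations, each under a hypothesis on the number of estimated jumps. In practice they recommended adding a nonconvex second step, which gives their method LS-TV\*. This suggests the following question. *Is the second step needed because the total variation is the wrong convex penalty, or would every convex penalty need it? What is the best that a convex penalty can do on the two tasks together?*

We therefore consider all estimators of the form
$$\hat u=\operatorname*{Arg\,min}_{u\in\mathbb R^n}\Big\{\frac12\|Y-u\|^2+f(u)\Big\},\tag{2}$$
where $f$ is convex, and we read the change-points from the jumps of $\hat u$. We show that locating them within distance $r$ costs a mean squared error of exact order
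$$\sigma^2\log n\cdot\max\Big\{\frac{N^2r_0}{r^2},\ \frac N{\sqrt{Lr}}\Big\}.\tag{3}$$
In particular, no convex penalty has the two almost optimal rates at once. The total variation is nevertheless not the best compromise. For bounded $N$, $\Delta\asymp\sigma$ and $r\asymp n^{1/3}$, the rate (3) is $n^{-2/3}$ up to logarithms, while no weighted total variation does better than $n^{-1/3}$.

Section 2 formalizes the question and introduces the new penalty. Section 3 states the lower and upper bounds, and Section 4 compares them with the performance of LS and LS-TV. Section 5 lists what remains open, and Section 6 contains the proofs.

## 2. Methodology

We first define the trade-off, and then describe a penalty designed to attain it.

**2.1. From one convex relaxation to all of them.** Intervals $(a,b]$ are sets of integers. We write $v(I)=\sum_{i\in I}v_i$, $\|v\|_I^2=\sum_{i\in I}v_i^2$, $\|v\|_n^2=\|v\|^2/n$ and $\nabla u_i=u_{i+1}-u_i$. The true and estimated change-points are
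$$\mathcal T^\star=\{i:\nabla u_i^\star\ne0\},\qquad\widehat{\mathcal T}=\{i:\nabla\hat u_i\neq0\}.$$
Following Boysen et al. (2009) and Harchaoui and Lévy-Leduc (2010), let $\mathcal E(A\|B)=\sup_{b\in B}\inf_{a\in A}|a-b|$, with $\sup\emptyset=0$ and $\inf\emptyset=\infty$. Thus $\mathcal E(\mathcal T^\star\|\widehat{\mathcal T})$ measures how far an estimated change-point can be from every true one. The Hausdorff distance $d_H$ is the larger of $\mathcal E(\mathcal T^\star\|\widehat{\mathcal T})$ and $\mathcal E(\widehat{\mathcal T}\|\mathcal T^\star)$.

A *convex penalty* is any proper lower semicontinuous convex function $f:\mathbb R^n\to(-\infty,\infty]$. It may depend on $n,\sigma,L,\Delta$ and $r$, but not on $Y$. This covers convex constraints and the fit of the Lasso with any design matrix. For an integer $r\geq1$, let $\mathcal R(r)$ be the infimum of the numbers $R$ for which some convex penalty satisfies
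$$\mathbb P\Big(\|\hat u-u^\star\|_n^2\le R\ \text{ and }\ d_H(\widehat{\mathcal T},\mathcal T^\star)\le r\Big)\ge1-\frac1n\qquad\text{for all }u^\star\in\mathcal U(L,\Delta).$$

The following heuristic guides the proofs. Over $d$ consecutive points, the noise can sum to $\rho\sqrt d$, where $\rho\asymp\sigma\sqrt{\log n}$. To keep this noise from creating a jump at distance $d$ from a true one, a convex method must be biased in one of two ways.

* It can shrink the true jump by $\rho/\sqrt d$. Along a staircase, that is, a run of jumps of the same sign, these shrinkages add up. The mean squared error is then $N^2\rho^2/d$.
* It can blur the jump, moving a mass $\rho\sqrt d$ within distance $r$ of it. This costs $\rho^2d/(Lr)$, and is possible only if $\rho\sqrt d\lesssim r\Delta$.

It is best to blur for $d$ below
$$D=\min\big\{r^2/r_0,\ N\sqrt{Lr}\big\}\tag{4}$$
and to shrink above it. The resulting error $N^2\rho^2/D$ is (3).

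**2.2. A penalty with three terms.** For an integer $h\ge1$, let
$$\Phi(u)=\sum_{s=h+1}^{n-h}\Big(|u_{s-h}-2u_s+u_{s+h}|-\frac\Delta2\Big)_+ .$$
This term will be active only near the change-points, where it produces the blur. Next, put $w(x)=x(n-x)/2$ and
$$\Omega(u)=\max_{F\in\mathcal F}\sum_{i=1}^{n-1}F_i\nabla u_i,\qquad\mathcal F=\big\{(F_i)_{i=0}^n:\ F_0=F_n=0,\ |F_i-F_j|\le w(|i-j|)\ \text{ for all }i,j\big\}.$$
This is the dual form of a transport cost between the upward and downward jumps of $u$. The strict concavity of $w$ will remove false jumps inside staircases.

Given a scale $d>0$, set
$$\rho=\sigma\sqrt{8\log n},\qquad\beta=\rho/\sqrt d,\qquad H=\rho\sqrt d,$$
and define
$$f(u)=\lambda\sum_{i=1}^{n-1}|\nabla u_i|+\kappa\,\Omega(u)+\gamma\,\Phi(u),\qquad\lambda=\beta L,\quad\kappa=\frac{4\beta}L,\quad\gamma=\frac{2H}h.\tag{5}$$
With this penalty, (2) is a convex quadratic program of polynomial size. It uses neither the number of change-points nor the signs of the jumps.

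## 3. Theoretical results

Section 3.1 bounds the performance of every convex penalty, and Section 3.2 shows that (5) attains the bound. The letters $c$ and $C$ denote positive universal constants.

**3.1. A lower bound for every convex penalty.** The bound holds at any confidence level of at least $15/16$, and it uses only one of the two location errors. We call a penalty *pairwise* if $f(u)=\sum_{i<j}\phi_{ij}(u_i-u_j)$ for convex functions $\phi_{ij}:\mathbb R\to\mathbb R$. Every weighted total variation is pairwise.

**Proposition 1.** *There is a universal $c>0$ with the following property. Let $n\ge4L$, $0<\alpha\le1/16$ and $A^2=\frac12\sigma^2\log(1/\alpha)$. Let $r\ge A^2/\Delta^2$ be an integer. Suppose that a convex penalty $f$ satisfies*
$$\mathbb P\Big(\|\hat u-u^\star\|_n^2\le R\ \text{ and }\ \mathcal E(\mathcal T^\star\|\widehat{\mathcal T})\le r\Big)\ge1-\alpha\qquad\text{for all }u^\star\in\mathcal U(L,\Delta).\tag{6}$$

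*(i) If $D_\alpha=\min\{r^2\Delta^2/A^2,\ N\sqrt{Lr}\}$ is at most $cL$, then $R\ge cA^2N^2/D_\alpha$.*

*(ii) If $f$ is pairwise and $r\le cL$, then $R\ge cA^2N^2/r$.*

*Discussion and related works.* The squared error of LS-TV is well understood, through the work of Dalalyan et al. (2017), Lin et al. (2017), Fan and Guan (2018) and Guntuboyina et al. (2020). Lin et al. (2017) and Zhang (2019) also bound the Hausdorff distance, but after a filtering step. For the unfiltered jumps, Rojas and Wahlberg (2014) prove consistency when the signs alternate and inconsistency on staircases. These results leave open what other convex penalties can do.

A conflict between prediction and selection is known for the tuning of the Lasso (Leng et al., 2006; Zou, 2006) and for model selection criteria (Yang, 2005). For sparse vectors in white noise it is only logarithmic, since soft thresholding recovers large coordinates exactly with nearly minimax risk. In Proposition 1 it is polynomial.

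Bellec (2018) gives lower bounds on the prediction error for general seminorm penalties. Celentano and Montanari (2022) prove barriers for convex penalties under Gaussian designs. Like the latter authors, we exploit the contraction property of proximal maps. Neither work concerns the locations of jumps.

**3.2. Attaining the bound.** We use two lemmas. For a sequence $V$ and integers $a<s<b$, denote the height of $V_s$ above its chord by
$$[V]=V_s-\frac{(b-s)V_a+(s-a)V_b}{b-a}.\tag{7}$$
The first lemma describes the effect of $\Omega$ on a monotone stretch.

**Lemma 2.** *Let $F\in\mathcal F$ attain the maximum defining $\Omega(u)$, and let $0\le a<s<b\le n$. If $\nabla u_s>0$ and $\nabla u_i\ge0$ for all $a<i<b$, then $[F]\ge(s-a)(b-s)/2$.*

The second controls the noise. For $0<t<n$ and $j\ge1$, put
$$U^+_{t,j}=\max_{j\le l\le n-t}\frac{|\varepsilon((t,t+l])|}l,\qquad U^-_{t,j}=\max_{j\le l\le t}\frac{|\varepsilon((t-l,t])|}l,$$
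where an empty maximum is zero.

**Lemma 3.** *Let $n\ge2$. With probability at least $1-1/n$,*
$$|\varepsilon(I)|\le\rho\sqrt{|I|}\ \text{ for all intervals }I,\qquad\sum_j(U_{t,j}^\pm)^2\le16\rho^2\ \text{ for all }t\text{ and both signs}.\tag{8}$$

We make two assumptions on the parameters of (5).

**(A1)** $12h\le L$ and $4d\le L$.

**(A2)** $N\beta+H/h\le\Delta/100$.

**Proposition 4.** *Assume (A1) and (A2), and let $\hat u$ be given by (2) and (5). On the event (8), for every $u^\star\in\mathcal U(L,\Delta)$,*
$$d_H(\widehat{\mathcal T},\mathcal T^\star)\le3h\qquad\text{and}\qquad\|\hat u-u^\star\|_n^2\le C\rho^2\Big(\frac{N^2}d+\frac d{Lh}\Big).$$

There is no restriction on the signs of the jumps, and no upper bound on their sizes or on the segment lengths.

The ingredients of (5) have antecedents. Papafitsoros and Schönlieb (2014) combine first and second differences in imaging. Bleakley and Vert (2011) put concave position-dependent weights in the total variation. McCann (1999) studies transport with concave costs on the line. The first step of our proof adapts the pointwise argument of Zhang (2019).

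Together, the two propositions answer our question.

**Theorem 5.** *There are universal constants $c,C>0$ with the following property. Let $n\ge4L$, and let $r$ be an integer such that $r\ge\max\{3,CNr_0\}$ and $D\le L/C$, with $D$ as in (4). Then*
$$c\,\frac{N^2\sigma^2\log n}D\ \le\ \mathcal R(r)\ \le\ C\,\frac{N^2\sigma^2\log n}D.$$
*Thus $\mathcal R(r)$ has the order (3). The upper bound is attained by (5) with $h=\lfloor r/3\rfloor$ and $d$ a fixed multiple of $D$.*

## 4. Comparison with LS and LS-TV

**4.1. A bounded number of change-points.** Suppose that $N\geq4$ stays bounded. Theorem 5 then covers all $r$ from a multiple of $\max\{1,r_0\}$ to a fraction of $n$. The two terms of (3) cross at $r\asymp(nr_0^2)^{1/3}$. Table 1 gives the resulting exponents.

| Method | $0<a\le1/3$ | $1/3\le a<1$ |
|---|---|---|
| LS | $n^{-1}$ | $n^{-1}$ |
| Best convex penalty | $n^{-2a}$ | $n^{-(1+a)/2}$ |
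| Any weighted total variation | at least $n^{-a}$ | at least $n^{-a}$ |

TABLE 1. Mean squared error, up to logarithms, compatible with a Hausdorff error $r=n^a$, when $\Delta\asymp\sigma\asymp1$.

Harchaoui and Lévy-Leduc (2010) illustrate their results with $r=(\log n)^2$ and jumps of size at least $(\log n)^{1/4}$. For these values and fixed $\sigma$, Proposition 1 with $\alpha=1/16$ gives
$$R\gtrsim(\log n)^{-9/2}$$
for every convex penalty. Conversely, if (6) holds with $R=O(\log n/n)$, then $r\gtrsim n/(\log n)^2$. Their statements are conditional and are not contradicted. However, no deterministic tuning and no change of convex penalty makes both conclusions hold throughout the class.

**4.2. A growing number of change-points.** The loss grows with $N$. Suppose that $1\le r_0\ll L$ and that we require the precision of LS, namely $r\asymp r_0$. Proposition 1 gives
$$\mathcal R(r)\gtrsim N^2\Delta^2 .$$
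This is the order of the error made by fitting a single constant to a staircase with $N$ steps of height $\Delta$. More generally, as long as $D\le L/C$, an error much smaller than $\Delta^2$ requires $r\gg Nr_0$. This explains the lower limit on $r$ in Theorem 5.

## 5. Conclusion and prospects

Convex penalties face a polynomial trade-off between estimating the means and locating the change-points. Its order is (3), and it is attained by a penalty which blurs each jump over the permitted distance. Reaching both rates of LS requires leaving the class (2), for instance through a second step as in LS-TV\*.

Three questions remain open.

1. When $N$ is unbounded, we have not determined $\mathcal R(r)$ for $r\ll Nr_0$, nor for $r\gg\max\{\sqrt{r_0L},L/N^2\}$.
2. The lower bound does not cover penalties tuned from the data.
3. Our constants are large, and we have not looked for a fast algorithm for (5). Its role here is to show that the lower bound is sharp.

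## 6. Proofs

*Proof of Proposition 1.* Write $\hat u(y)$ for the solution of (2) with data $y$. Since $y-\hat u(y)\in\partial f(\hat u(y))$ and $\partial f$ is monotone,
$$\|\hat u(y)-\hat u(y')\|^2\le\langle\hat u(y)-\hat u(y'),\,y-y'\rangle.\tag{9}$$
In particular $\hat u$ is 1-Lipschitz.

Put $C_0=2^{14}=128^2$. Until Step 3, let $d$ be any integer with
$$C_0r\le d\le L/C_0,\tag{10}$$
and let $\eta=A/\sqrt d$. The hypotheses give $\eta\le\Delta$ and $\sigma\le A$.

Let $x\in\mathcal U(L,\Delta)$ have change-points $t_1<\dots<t_K$, and put $t_0=0$ and $t_{K+1}=n$. Define $e_x(\varepsilon)=\hat u(x+\varepsilon)-x$. Let $G_x$ be the set of noise vectors for which the event in (6) holds when $u^\star=x$. Consider the cores and windows
$$S_k=(t_k+r,\,t_{k+1}-r]\quad(0\le k\le K),\qquad W_k=(t_k-2r,\,t_k+2r]\quad(1\le k\le K).$$
The windows are disjoint and $|S_k|\ge L/2$. On $G_x$, the vector $e_x$ is constant on each core. Let $\bar e_{x,k}(\varepsilon)$ be the average of $e_x(\varepsilon)$ over $S_k$, and define the deterministic numbers
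$$m_k(x)=\mathbb E\,\bar e_{x,k},\qquad v_k(x)=\big(\mathbb E\big[\|e_x\|_{W_k}^2\mathbf 1_{G_x}\big]\big)^{1/2}.$$

The function $\bar e_{x,k}$ is $|S_k|^{-1/2}$-Lipschitz. By the Gaussian Poincaré inequality, its variance is at most $\sigma^2/|S_k|$. Multiply the inequality $m_k^2\le2\bar e_{x,k}^2+2(\bar e_{x,k}-m_k)^2$ by $|S_k|\mathbf 1_{G_x}$, sum over $k$ and take expectations. This gives the first bound below, and the second follows from the definition of $G_x$:
$$\sum_{k=0}^Km_k(x)^2\le\frac{5\{nR+(K+1)\sigma^2\}}L,\qquad\sum_{k=1}^Kv_k(x)^2\le nR.\tag{11}$$

**Step 1: moving one change-point.** Suppose that the $k$-th jump of $x$ equals $+\Delta$ and is located at $t$. Let $x'$ be obtained by moving it to $t+d$, and suppose that $x'\in\mathcal U(L,\Delta)$. We claim that
$$m_{k-1}(x')-m_k(x)\ge\frac A{4\sqrt d}-\frac1d\min\Big\{2r\Delta,\ 23\sqrt r\,\big(v_k(x)+v_k(x')\big)\Big\}.\tag{12}$$

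Let $I=(t,t+d]$, so that $x-x'=\Delta\mathbf 1_I$. Put $\tilde\varepsilon=\varepsilon-\eta\mathbf 1_I$, a shift of norm $A$. The Cauchy–Schwarz inequality applied to the Gaussian likelihood ratio gives
$$\mathbb P(\tilde\varepsilon\notin G_x)\le\alpha^{1/2}e^{A^2/(2\sigma^2)}=\alpha^{1/4}\le\tfrac12 .$$
By (6) and the inequalities of Markov and Chebyshev, each of the events
$$\{\varepsilon\notin G_x\},\qquad\{\varepsilon\in G_x,\ \|e_x(\varepsilon)\|_{W_k}>4v_k(x)\},\qquad\big\{|\bar e_{x,k}(\varepsilon)-m_k(x)|>4\sigma\sqrt{2/L}\big\}$$
has probability at most $1/16$. The same holds for the three corresponding events for $x'$, with its $k$-th window and its $(k-1)$-th core. Since $1/2+6/16<1$, we can fix $\varepsilon$ outside all seven events.

Put $\delta=e_x(\tilde\varepsilon)-e_{x'}(\varepsilon)$. Apply (9) to $y=x+\tilde\varepsilon$ and $y'=x'+\varepsilon$, whose difference is $(\Delta-\eta)\mathbf 1_I$. Dropping the squares indexed outside $I$, we obtain
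$$\sum_{i\in I}(\Delta+\delta_i)(\eta+\delta_i)\le0.\tag{13}$$

The interval $(t+r,t+d-r]$ lies in the $k$-th core of $x$ and in the $(k-1)$-th core of $x'$. On it, $\delta_i$ therefore equals the constant $\bar\delta=\bar e_{x,k}(\tilde\varepsilon)-\bar e_{x',k-1}(\varepsilon)$. By the choice of $\varepsilon$ and the Lipschitz property,
$$\big|\bar\delta-m_k(x)+m_{k-1}(x')\big|\le(8\sigma+A)\sqrt{2/L}\le13A/\sqrt L.\tag{14}$$

Let $E$ consist of the other $2r$ points of $I$. Constancy on the cores gives
$$\|e_x(\tilde\varepsilon)\|_E=\|e_x(\tilde\varepsilon)\|_{(t,t+2r]},\qquad\|e_{x'}(\varepsilon)\|_E=\|e_{x'}(\varepsilon)\|_{(t+d-2r,t+d]}.$$
Using the Lipschitz property again, we get $\|\delta\|_E\le A+4v_k(x)+4v_k(x')$.

Since $0<\eta\le\Delta$, each term of (13) is at least $-\min\{\Delta^2/4,\ \Delta|\delta_i|\}$. Hence
$$(d-2r)(\Delta+\bar\delta)(\eta+\bar\delta)\le\Delta Q,\qquad\text{where }Q=\min\big\{r\Delta/2,\ \sqrt{2r}\,\|\delta\|_E\big\}.$$
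If $\bar\delta\ge-\eta/2$, then $\Delta+\bar\delta\ge\Delta/2$, and so $\eta+\bar\delta\le4Q/d$. In all cases, therefore,
$$\bar\delta\le-\eta/2+4Q/d.\tag{15}$$
By (10), both $13A/\sqrt L$ and $4A\sqrt{2r}/d$ are at most $\eta/8$. Combining (14) and (15) proves (12).

**Step 2: adding up along a staircase.** We need a chain of signals along which (12) telescopes. The signals must also have comparable distributions, so that (11) can be used for all change-points at once. We obtain both properties by randomizing the segment lengths.

Let $J=\lfloor n/(2L)\rfloor\ge2$ and $K=J-1$, so that $n\le3LJ$. Let $\omega=(\omega_0,\dots,\omega_K)$ be a vector of nonnegative integers with sum $J$. Define $x(\omega)$ as the signal whose $k$-th segment has level $k\Delta$ and length $L+d\omega_k$, with the remaining $n-J(L+d)\geq0$ points added to the last segment. Then $x(\omega)\in\mathcal U(L,\Delta)$.

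Take $\omega$ uniform among these vectors, and take $\nu$ uniform among the corresponding vectors with sum $J-1$. Let $x^k$ be the signal associated with $\nu$ after adding one to its $k$-th coordinate. This operation is injective, and
$$\binom{2J-1}{J-1}\Big/\binom{2J-2}{J-1}=\frac{2J-1}J\le2 .$$
Consequently, for every nonnegative function $\psi$ and every $k$,
$$\mathbb E\,\psi(x^k)\le2\,\mathbb E\,\psi(x(\omega)).\tag{16}$$

The signal $x^{k-1}$ is obtained from $x^k$ by moving its $k$-th change-point to the right by $d$. Put $M_k=\mathbb E\,m_k(x^k)$. Averaging (12) over $\nu$ gives
$$M_{k-1}-M_k\ge\eta/4-b_k,$$
where $b_k\geq0$ is the expectation of the subtracted term. By (11), (16) and the Cauchy–Schwarz inequality,
$$\sum_{k=1}^Kb_k\le\frac Jd\min\big\{2r\Delta,\ 92\sqrt{3rLR}\big\},\qquad\sum_{k=0}^KM_k^2\le10J\Big(3R+\frac{\sigma^2}L\Big).$$

We have $k(J-k)\le J^2/4$ and $\sum_{k=1}^Kk(J-k)=J(J^2-1)/6\ge J^3/8$. Summation by parts then yields
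$$\frac{J^3}8\cdot\frac\eta4-\frac{J^2}4\sum_{k=1}^Kb_k\ \le\ \sum_{k=1}^Kk(J-k)(M_{k-1}-M_k)\ =\ \sum_{k=0}^K(K-2k)M_k\ \le\ J^{3/2}\Big(\sum_{k=0}^KM_k^2\Big)^{1/2}.$$
Divide by $J^3/8$. The resulting noise term $8\sqrt{10}\,\sigma/(J\sqrt L)$ is at most $\eta/8$ by (10). Since $J\ge N/3$, we arrive at
$$\frac A{8\sqrt d}\le\frac{132\sqrt R}N+\frac1d\min\big\{4r\Delta,\ 320\sqrt{rLR}\big\}.\tag{17}$$

**Step 3: proof of (i).** We have $D_\alpha\ge\min\{r,L\}$ and $D_\alpha<L$, so $D_\alpha\ge r$. If $c\le1/(2C_0^2)$, then $d=\lceil C_0D_\alpha\rceil$ satisfies (10).

* If $D_\alpha=r^2\Delta^2/A^2$, the last term of (17) is at most $4A\sqrt{D_\alpha}/d\le A/(32\sqrt d)$.
* If $D_\alpha=N\sqrt{Lr}$, it is at most $320(D_\alpha/d)\sqrt R/N\le\sqrt R/N$.

In both cases $\sqrt R/N$ is at least a universal multiple of $A/\sqrt d$. This proves (i).

**Step 4: proof of (ii).** For a pairwise penalty, the optimality conditions read
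$$\hat u_i(y)-y_i+\sum_{j\ne i}g_{ij}(y)=0,$$
where $g_{ji}=-g_{ij}$ and $g_{ij}\in\partial\phi_{ij}(\hat u_i-\hat u_j)$ for $i<j$. Let $z=\hat u(y)-\hat u(y')$. By monotonicity, $g_{ij}(y)\ge g_{ij}(y')$ whenever $z_i>z_j$. Subtract the two sets of conditions and sum over the indices where $z$ is maximal. The terms internal to this set cancel, and we get $\max_iz_i\le\max_i(y_i-y_i')$.

In Step 1 this gives $\Delta+\bar\delta\le\Delta-\eta$, so (15) holds with $Q$ replaced by $0$. Hence (12) and (17) hold without their last terms. Taking $d=C_0r$ proves (ii). □

*Proof of Lemma 2.* For $0<y\le x<n$, we have
$$w(x)+w(y)-w(x+y)=xy>0,\qquad w(x)+w(y)-w(x-y)=(n-x)y>0.\tag{18}$$
Let $Z=\{j\ne s:F_s-F_j=w(|s-j|)\}$. Suppose that $Z$, which may be empty, is contained in the open interval $(a,b)$.

We claim that the constraint $F_i-F_j\le w(|i-j|)$ is strict whenever $i\in Z\cup\{s\}$ and $j\notin Z\cup\{s\}$. For $i=s$ this is the definition of $Z$. For $i\in Z$, equality and (18) would give
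$$F_s-F_j=w(|s-i|)+w(|i-j|)>w(|s-j|),$$
which is impossible. We can therefore increase $F$ by a small constant on $Z\cup\{s\}$ and stay in $\mathcal F$. This strictly increases $\sum_iF_i\nabla u_i$, a contradiction.

Thus some $j\in Z$ lies outside $(a,b)$. The sequence $P_i=F_j+w(|i-j|)$ satisfies $P\ge F$ and $P_s=F_s$. On $[a,b]$ it is a quadratic with second derivative $-1$. Hence $[F]\ge[P]=(s-a)(b-s)/2$. □

*Proof of Lemma 3.* Each of the at most $n^2$ intervals violates the first condition with probability at most $e^{-\rho^2/(2\sigma^2)}=n^{-4}$.

Fix $t$ and a sign, and write $U=(U_{t,j}^\pm)_j$. Sample means form a reverse martingale, so Doob's inequality gives $\mathbb EU_j^2\le4\sigma^2/j$. Therefore $\mathbb E\|U\|\le2\sigma\sqrt{1+\log n}\le2\rho$.

The map $\varepsilon\mapsto\|U\|$ is a seminorm. Each $U_j$ is at most the average of the $j$ largest $|\varepsilon_i|$, so Hardy's inequality gives $\|U\|\le2\|\varepsilon\|$. The map is thus 2-Lipschitz, and Gaussian concentration yields
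$$\mathbb P(\|U\|>4\rho)\le e^{-(2\rho)^2/(8\sigma^2)}=n^{-4}.$$
The total probability of failure is at most $(n^2+2n)n^{-4}\le1/n$. □

*Proof of Proposition 4.* Note that $\beta H=\rho^2$. By (A1), we also have $\lambda\ge4H$ and $\rho/\sqrt L\le\beta/2$. The optimality conditions of (2), summed up to index $i$, are
$$B_i:=\sum_{j\le i}(\hat u_j-Y_j)=\lambda p_i+\kappa F_i+\gamma q_i,\qquad0\le i\le n.\tag{19}$$
The three sequences have the following properties.

* We have $p_0=p_n=0$ and $|p_i|\le1$, with $p_i=\operatorname{sign}\nabla\hat u_i$ for $i\in\widehat{\mathcal T}$.
* The sequence $F\in\mathcal F$ attains $\Omega(\hat u)$. In particular, $|F_i-F_{i-1}|\le n/2$.
* We have $q_i=\theta((i-h,i])-\theta((i,i+h])$, where $|\theta_s|\le1$ and $\theta_s=0$ outside $(h,n-h]$. Moreover, $\theta_s$ is the sign of $\hat u_{s-h}-2\hat u_s+\hat u_{s+h}$ if this difference exceeds $\Delta/2$ in absolute value, and $\theta_s=0$ if its absolute value is less than $\Delta/2$. Thus $q_0=q_n=0$, $|q_i|\le2h$ and $|q_i-q_{i-1}|\le4$.

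Write $e=\hat u-u^\star$.

**Step 1: a pointwise bound.** Let $i$ belong to a true segment $(t,t']$. Let $I=(a,b]$ be the largest subinterval of this segment which contains $i$ and on which $\hat u\ge\hat u_i$. Then $p_a=1$ if $a>t$, and $p_b=-1$ if $b<t'$. By (19),
$$e_i\le\frac{e(I)}{|I|}\le2N\beta+\frac{8H}h+\frac{\varepsilon(I)+\lambda(p_b-p_a)}{|I|}.$$
Put $\mu_i=\max\{U^+_{t,i-t},\,U^-_{t',t'-i+1}\}$, where the first entry is replaced by zero if $t=0$, and the second if $t'=n$. We bound the last fraction in three cases.

* If $I=(t,t']$, it is at most $\rho/\sqrt L+2\lambda/L\le5\beta/2$.
* If $I\neq(t,t']$ and one of $a,b$ is a true change-point, then $p_b-p_a\le0$. The fraction is at most $\mu_i$.
* Otherwise $p_b-p_a\le-1$. The fraction is at most $\rho|I|^{-1/2}-\lambda|I|^{-1}\le\rho^2/(4\lambda)\le\beta$.

The penalty is even, so the same argument applies to $-e$. Hence
$$|e_i|\le5N\beta+8H/h+\mu_i.\tag{20}$$

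Let $g=\lfloor h/10\rfloor$ and $X=\bigcup_{t\in\mathcal T^\star}(t-g,t+g]$. For $i\notin X$, (8) gives $\mu_i\le\rho\sqrt{10/h}\le2(\beta+H/h)$. By (A2),
$$|e_i|\le\Delta/10\qquad\text{for all }i\notin X.\tag{21}$$
In particular $\hat u_{t-g}\ne\hat u_{t+g+1}$ for each $t\in\mathcal T^\star$. This shows that $\mathcal E(\widehat{\mathcal T}\|\mathcal T^\star)\le g$.

**Step 2: the shape of $q$.** Consider a true jump at $t$ with sign $\zeta$. The second difference $u^\star_{s-h}-2u_s^\star+u^\star_{s+h}$ equals this jump on $(t-h,t]$ and its opposite on $(t,t+h]$. It vanishes outside the intervals of this form.

By (21), the second difference of $e$ is at most $2\Delta/5$ in absolute value, unless one of $s-h,s,s+h$ lies in $X$. Apart from these exceptional indices, therefore, $\theta_s=\zeta$ on $(t-h,t]$, $\theta_s=-\zeta$ on $(t,t+h]$, and $\theta_s=0$ outside all such intervals.

Each of $(t-h,t]$ and $(t,t+h]$ contains $2g$ exceptional indices. Each of $(t-2h,t-h]$ and $(t+h,t+2h]$ contains $g$. It follows that
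$$\zeta q_t\ge2h-8g\ge h/2,\qquad\zeta q_{t\pm h}\le-h+5g\le-h/2,\tag{22}$$
and that $q_i=0$ whenever $i$ is at distance at least $3h$ from $\mathcal T^\star$.

**Step 3: no distant jump.** Suppose that $\hat u$ has a jump at a point $s$ whose distance from $\mathcal T^\star$ exceeds $3h$. By symmetry, assume that it is upward. Let $(t,t']$ be the true segment with $t<s<t'$. Put $V=\lambda p+\gamma q$, so that $V_s=\lambda$.

If $t>0$, then (22) provides $a_0\in\{t,t+h\}$ with $\gamma q_{a_0}\le-H$, whatever the sign of the jump at $t$. If $t=0$, let $a_0=0$. Choose $b_0\in\{t'-h,t'\}$ in the same way, with $b_0=n$ if $t'=n$. Then
$$V_{a_0}\le\lambda-H,\qquad V_{b_0}\le\lambda-H,\qquad b_0-a_0\ge L/2.$$
At every downward jump $i$ of $\hat u$ we have the stronger bound
$$V_i\le-\lambda+4H\le\lambda-H-\lambda/2.$$

Let $a$ be the last downward jump in $(a_0,s)$, or $a_0$ if there is none. Let $b$ be the first downward jump in $(s,b_0)$, or $b_0$ if there is none. Put $\ell=(s-a)(b-s)/(b-a)$. With the notation (7), we have $[V]\ge H$, and Lemma 2 gives $[F]\ge\ell(b-a)/2$. There are two cases.

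* If $b-a\ge L/2$, then $\kappa[F]\ge\beta\ell$.
* If $b-a<L/2$, one of $a,b$ is a downward jump. Its weight in the chord is at least $\ell/(b-a)$. Hence $[V]\ge H+\lambda\ell/\{2(b-a)\}\ge H+\beta\ell$.

In both cases, (19) gives
$$[B]\ge H+\beta\ell\ge2\rho\sqrt\ell.\tag{23}$$

On the other hand, $[B]/\ell$ is the average of $\hat u-Y$ over $(a,s]$ minus its average over $(s,b]$. On $(a,b]$, the vector $\hat u$ is nondecreasing and $u^\star$ is constant. By (8),
$$[B]\le\ell\rho\Big(\frac1{\sqrt{s-a}}+\frac1{\sqrt{b-s}}\Big)\le\rho\sqrt{2\ell}.$$
This contradicts (23). Together with Step 1, we obtain $d_H(\widehat{\mathcal T},\mathcal T^\star)\le3h$.

**Step 4: the squared error.** Remove the intervals $(t-3h,t+3h]$, $t\in\mathcal T^\star$, from $\{1,\dots,n\}$. Each remaining interval $(a,b]$ has length at least $L/2$ and satisfies $q_a=q_b=0$. By Step 3, $e$ is constant on it. By (19), the absolute value of this constant is at most
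$$\rho\sqrt{2/L}+4\lambda/L+\kappa n/2\le7N\beta.$$
On the at most $6hN$ removed points we use (20), together with the bound $\sum_i\mu_i^2\le32N\rho^2$ from (8). Altogether,
$$\|e\|^2\le C\big(nN^2\beta^2+NH^2/h+N\rho^2\big).$$
Dividing by $n=NL$ and using $\rho^2/L\le\beta^2$ gives the result. □

*Proof of Theorem 5.* Take $C$ large. As in Step 3 of the proof of Proposition 1, the hypotheses imply $r\le D\le L/C$. In particular $n\ge16$.

For the lower bound, apply Proposition 1(i) with $\alpha=1/n$. Here $A^2/\Delta^2=r_0/2\le r$ and $D_\alpha\le2D$.

For the upper bound, take $h=\lfloor r/3\rfloor\ge r/5$ and $d=10^{-7}D$. Then (A1) holds. Since $\rho^2=8r_0\Delta^2$ and $D\le r^2/r_0$,
$$H/h\le5\sqrt{8\cdot10^{-7}}\,\Delta\le\Delta/200.$$
Since $CNr_0\le r\le L$, both terms in (4) are at least $CN^2r_0$. Hence $N\beta\le\Delta\sqrt{8\cdot10^7/C}\le\Delta/200$, and (A2) holds.

Finally, $D\le N\sqrt{Lr}$ gives $D/(Lr)\le N^2/D$. By Lemma 3 and Proposition 4, with probability at least $1-1/n$ the Hausdorff distance is at most $r$ and the mean squared error is at most a universal multiple of $N^2\sigma^2\log n/D$. □

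## References

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Bleakley, K. and J.-P. Vert (2011). The group fused Lasso for multiple change-point detection. arXiv:1106.4199.

Boysen, L., A. Kempe, V. Liebscher, A. Munk, and O. Wittich (2009). Consistencies and rates of convergence of jump-penalized least squares estimators. *Annals of Statistics 37*(1), 157–183.

Celentano, M. and A. Montanari (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Annals of Statistics 50*(1), 170–196.

Dalalyan, A. S., M. Hebiri, and J. Lederer (2017). On the prediction performance of the Lasso. *Bernoulli 23*(1), 552–581.

Fan, Z. and L. Guan (2018). Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs. *Annals of Statistics 46*(6B), 3217–3245.

Guntuboyina, A., D. Lieu, S. Chatterjee, and B. Sen (2020). Adaptive risk bounds in univariate total variation denoising and trend filtering. *Annals of Statistics 48*(1), 205–229.

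Harchaoui, Z. and C. Lévy-Leduc (2010). Multiple change-point estimation with a total variation penalty. *Journal of the American Statistical Association 105*(492), 1480–1493.

Lebarbier, E. (2005). Detecting multiple change-points in the mean of Gaussian process by model selection. *Signal Processing 85*, 717–736.

Leng, C., Y. Lin, and G. Wahba (2006). A note on the Lasso and related procedures in model selection. *Statistica Sinica 16*, 1273–1284.

Lin, K., J. Sharpnack, A. Rinaldo, and R. J. Tibshirani (2017). A sharp error analysis for the fused lasso, with application to approximate changepoint screening. In *Advances in Neural Information Processing Systems 30*.

McCann, R. J. (1999). Exact solutions to the transportation problem on the line. *Proceedings of the Royal Society of London A 455*, 1341–1380.

Papafitsoros, K. and C.-B. Schönlieb (2014). A combined first and second order variational approach for image reconstruction. *Journal of Mathematical Imaging and Vision 48*, 308–338.

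Rojas, C. R. and B. Wahlberg (2014). On change point detection using the fused lasso method. arXiv:1401.5408.

Verzelen, N., M. Fromont, M. Lerasle, and P. Reynaud-Bouret (2023). Optimal change-point detection and localization. *Annals of Statistics 51*(4), 1586–1610.

Wang, D., Y. Yu, and A. Rinaldo (2020). Univariate mean change point detection: penalization, CUSUM and optimality. *Electronic Journal of Statistics 14*, 1917–1961.

Yang, Y. (2005). Can the strengths of AIC and BIC be shared? *Biometrika 92*(4), 937–950.

Zhang, T. (2019). Element-wise estimation error of a total variation regularized estimator for change point detection. arXiv:1901.00914.

Zou, H. (2006). The adaptive Lasso and its oracle properties. *Journal of the American Statistical Association 101*(476), 1418–1429.
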